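# The Critical Inertia of an Extragradient Method for Regular Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient method for split pseudomonotone equilibrium problems bounds its inertial parameter by a constant $\alpha<1$ and its inertial term by a summable tolerance $\epsilon_k$. We determine when the tolerance affects the rate of convergence. We assume that the step sizes are constant and that the problem is regular: the non-inertial iteration map has a derivative $M$ at a solution, and $I-M$ is invertible. The spectrum of $M$ defines a critical inertia $\alpha_c$. If $\alpha<\alpha_c$, then every strongly convergent run converges linearly, however the admissible inertial parameters vary. In finite dimensions, with the largest admissible parameters, $\epsilon_{k+1}/\epsilon_k\to1$, and $\alpha$ outside a finite set, every run either converges linearly or has error of exact order $\epsilon_k$. If moreover $\alpha>\alpha_c$ and the iteration map is affine, the second case occurs for almost every starting point $x_0=x_1$. The main tool is a comparison principle for linear inertial recursions with complex spectrum: stability for one constant parameter $a\le1$ implies stability for all sequences of parameters in $[0,a]$.

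**Keywords:** split equilibrium problems; extragradient method; inertial method; linear convergence; absolute stability

**MSC:** 47J25; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:H_1\times H_1\to\mathbb R$. The equilibrium problem [1] asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\}.$$
Given a second pair $(g,Q)$ in a real Hilbert space $H_2$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem of He [2] asks for a point of
$$\Omega=EP(f,C)\cap A^{-1}(EP(g,Q)).$$

For pseudomonotone bifunctions, Kim and Dinh [3] proposed an extragradient method. With constant step sizes, it iterates the map $T$ defined by
$$
\begin{cases}
y=\arg\min\{\lambda f(w,s)+\frac12\|s-w\|^2:s\in C\},\\
z=\arg\min\{\lambda f(y,s)+\frac12\|s-w\|^2:s\in C\},\\
u=\arg\min\{\mu g(Az,s)+\frac12\|s-Az\|^2:s\in Q\},\\
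v=\arg\min\{\mu g(u,s)+\frac12\|s-Az\|^2:s\in Q\},\\
Tw=P_C(z+\eta A^*(v-Az)).
\end{cases}\tag{1}
$$

Following Vinh and Muu [4], Suantai, Petrot and Khonchaliew [5] added an inertial term. Their IEM Algorithm is
$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=Tw_k,\qquad 0\le\theta_k\le\bar\theta_k:=\min\Big\{\alpha,\frac{\epsilon_k}{\|x_k-x_{k-1}\|}\Big\},\tag{2}$$
where $\alpha<1$, $\epsilon_k\ge0$, $\sum\epsilon_k<\infty$, and $\bar\theta_k=\alpha$ if $x_k=x_{k-1}$. They proved weak convergence. We say that the *safeguard is active* at step $k$ if $\bar\theta_k<\alpha$, and we call $\theta_k=\bar\theta_k$ the *maximal rule*.

The experiments in [5] take $\alpha=1/2$ and $\epsilon_k=(k+1)^{-2}$, and compare the rules $\theta_k=c\bar\theta_k$ for several $c\in[0,1]$. The maximal rule is the best one. It brings the step length below $10^{-8}$ in about a hundred iterations or fewer, while $\epsilon_k$ is still near $10^{-4}$. This suggests the following question.

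*On which problems does the IEM Algorithm converge faster than its own tolerances, and what is its rate on the others?*

Treating the inertial term as a summable perturbation, as in [5,6], gives only the error bound $O(\epsilon_k)$, even when $T$ is a contraction. This bound does not force the safeguard to become inactive, so $\theta_k$ might oscillate forever.

Energy estimates, as in Alvarez and Attouch [7] and Maulén, Fierro and Peypouquet [8], give sufficient conditions for convergence, and in [8] for linear convergence. These conditions are expressed through averagedness or contraction constants. Spectral analyses describe individual problems, but they concern constant, alternating or convergent parameters [9–12]. In particular, it is known that constant inertia can be harmful when the spectrum is not contained in $[0,1]$; see [8,11,12]. Passing from constant to arbitrarily varying parameters is a problem of Aizerman–Kalman type, and such problems can have negative answers even for second-order recursions [13].

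We show that the answer is positive for linear inertial recursions with parameters in $[0,1]$, and that this interval cannot be enlarged to the right. To our knowledge, this is new for complex spectrum. For regular problems (Assumption 2 below), it yields a critical inertia $\alpha_c$ below which all strongly convergent runs are linearly convergent. In finite dimensions, we then prove that the maximal rule with $\epsilon_{k+1}/\epsilon_k\to1$ admits only two kinds of rate, apart from finitely many values of $\alpha$. The rate is either linear or of exact order $\epsilon_k$.

Section 2 collects the assumptions and defines $\alpha_c$. Section 3 proves the comparison principle and the rate theorems. Section 4 gives two examples, one of which uses the parameters of [5].

## 2. Preliminaries

Throughout, $\alpha\in(0,1)$. The spectrum $\sigma(M)$ of a real operator is that of its complexification. A sequence *converges linearly* to $x^*$ if $\limsup_k\|x_k-x^*\|^{1/k}<1$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. We allow any $x_0,x_1\in H_1$ in (2), since all later iterates belong to $C$.

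**Assumption 1.** The bifunction $f$ is jointly weakly sequentially continuous on $C\times C$, and $f(x,\cdot)$ is convex and subdifferentiable for each $x\in H_1$. For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$. There are $c_1,c_2>0$ such that
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in H_1.$$
The pair $(g,Q)$ has the same properties, with constants $c_1',c_2'$. The positive parameters $\lambda,\mu,\eta$ satisfy $2\lambda c_i<1$, $2\mu c_i'<1$ for $i=1,2$, and $\eta\|A\|^2<1$.

**Assumption 2 (regularity).** The map $T$ has a Fréchet derivative $M$ at some $x^*\in\Omega$, and $I-M$ is invertible.

**Remark 1.** The map $T$ is differentiable at $x^*$ if $x^*\in\operatorname{int}C$, $Ax^*\in\operatorname{int}Q$, and $f,g$ are of class $C^2$. Indeed, the implicit function theorem applies to the optimality equation of each strongly convex program in (1). For the quadratic Nash–Cournot bifunctions of [5], $T$ is then affine near $x^*$. It is affine everywhere if also $C=H_1$ and $Q=H_2$.

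**Lemma 1** ([5], Remark 2, Theorem 1, and inequalities (12) and (21)). *Suppose that Assumption 1 holds and $\Omega\ne\emptyset$. Then $\Omega$ is convex, and every sequence generated by (2) converges weakly to a point of $\Omega$. For $w\in H_1$ and $\bar x\in\Omega$, the points in (1) satisfy*
$$\|Tw-\bar x\|^2\le\|w-\bar x\|^2-(1-2\lambda c_1)\|w-y\|^2-(1-2\lambda c_2)\|y-z\|^2-\eta(1-\eta\|A\|^2)\|v-Az\|^2.$$

**Lemma 2.** *Under Assumptions 1 and 2, $\Omega=\{x^*\}$ and $\|M\|<1$. If $\dim H_1<\infty$ or $T$ is affine, then every sequence generated by (2) converges strongly to $x^*$.*

**Proof.** Since $z\in C$, we have $\|Tw-w\|\le\|w-y\|+\|y-z\|+\eta\|A\|\|v-Az\|$. By Lemma 1, there is therefore $\kappa>0$ such that
$$\|Tw-\bar x\|^2\le\|w-\bar x\|^2-\kappa\|Tw-w\|^2.$$
In particular, $T$ fixes every point of $\Omega$. Linearizing at $\bar x=x^*$ gives $\|Mh\|^2\le\|h\|^2-\kappa\|(I-M)h\|^2$ for all $h$, so $\|M\|<1$. Thus $x^*$ is an isolated fixed point, and the convex set $\Omega$ is a singleton.

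In finite dimensions, the last assertion follows from Lemma 1. For affine $T$, it follows from $\|x_{k+1}-x^*\|\le\|M\|(\|x_k-x^*\|+\epsilon_k)$. $\square$

For $a\ge0$ and $t\in\mathbb C$, let $\rho_a(t)$ be the larger modulus of the two roots $\omega,\omega'$ of
$$\omega^2-(1+a)t\omega+at=0.\tag{3}$$
Put $\Phi_a(t)=(1+a)\big|t-a|t|^2\big|+a^2|t|^2$. The classical Schur–Cohn test rests on the identity
$$(1-a^2|t|^2)^2-(1+a)^2\big|t-a|t|^2\big|^2=(1-|\omega|^2)(1-|\omega'|^2)\,|1-\omega\overline{\omega'}|^2.\tag{4}$$
It shows that $\rho_a(t)-1$ and $\Phi_a(t)-1$ have the same sign whenever $a|t|<1$. For $t\in[0,1)$ with $at<1$, we have $\Phi_a(t)=1-(1-t)(1-at)$. Hence
$$\rho_a(t)<1\quad\text{if }t\in[0,1)\text{ and }at<1.\tag{5}$$

**Definition 1.** For a bounded linear operator $M$, put $\rho_a(M)=\max_{t\in\sigma(M)}\rho_a(t)$. If $\|M\|<1$, the *critical inertia* of $M$ is
$$\alpha_c=\sup\{a\in[0,1]:\rho_a(M)<1\}.$$
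A number $a\in(0,1]$ is *exceptional* if $\rho_a(t)=1$ for some $t\in\sigma(M)$.

The function $a\mapsto\rho_a(M)$ is continuous and $\rho_0(M)<1$, so $\alpha_c>0$. In finite dimensions there are only finitely many exceptional numbers, because the left side of (4) is a polynomial in $a$ that does not vanish at $0$.

## 3. Main Results

### 3.1. A Comparison Principle for Variable Inertia

Let $M$ be a bounded linear operator on a real Hilbert space $H$. We first study
$$x_{k+1}=M\big(x_k+\theta_k(x_k-x_{k-1})\big),\qquad\theta_k\ge0,\tag{6}$$
without any safeguard, together with its scalar version
$$\xi_{k+1}=t\big(\xi_k+\theta_k(\xi_k-\xi_{k-1})\big),\qquad t\in\mathbb C.\tag{7}$$
We regard (7) as the case $H=\mathbb R^2$ of (6).

Write $B_\theta(M)(x,x')=(M(x+\theta(x-x')),x)$. A number $\omega$ lies in the spectrum of $B_a(M)$ exactly when $\omega^2I-(1+a)\omega M+aM$ is not invertible. So the spectral radius of $B_a(M)$ is $\rho_a(M)$.

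The key observation is that the amplitude of a non-decaying mode responds monotonically to the current inertial parameter, whatever the earlier parameters were.

**Lemma 3.** *Let $a\in(0,1]$, and suppose that (3) has a root $\omega\ne1$ with $|\omega|\ge1$. Let $\omega'$ be the other root. Let $\{\xi_k\}$ solve (7) with $\xi_0=\xi_1\ne0$ and arbitrary $\theta_k\ge0$, and put $e_k=\xi_k-\omega'\xi_{k-1}$. Then, for every $k\ge1$:*

*(i) $|e_k|\ge|1-\omega'||\xi_k|>0$;*

*(ii) $|e_{k+1}|\le|\omega||e_k|$ if $\theta_k\le a$, and $|e_{k+1}|\ge|\omega||e_k|$ if $\theta_k\ge a$.*

**Proof.** Note that $t\ne0$, and put $\zeta=1/\omega$. Equation (3) and the relation $\omega\omega'=at$ give
$$\nu:=1-\frac1t=(1-\zeta)(1-a\zeta),\qquad\frac{1-\omega'}{\omega'}=\frac{1-a\zeta}{a}.\tag{8}$$
Since $|\zeta|\le1$, $\zeta\ne1$ and $a\le1$, both $1-\zeta$ and $1-a\zeta$ have positive real part. Thus $\omega'\ne1$ and $\nu\notin(-\infty,0]$. The sector
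$$\Gamma=\{r+r'\nu:r,r'\ge0\}$$
therefore has opening less than $\pi$.

We claim that $\xi_k\ne0$ and $d_k:=1-\xi_{k-1}/\xi_k\in\Gamma$ for all $k\ge1$. This holds for $k=1$. If it holds for $k$, then $1+\theta_kd_k\neq0$, and
$$\xi_{k+1}=t(1+\theta_kd_k)\xi_k\ne0,\qquad d_{k+1}=\frac{\nu+\theta_kd_k}{1+\theta_kd_k}.$$
By conjugation, we may assume that $\psi=\arg\nu\in[0,\pi)$. If $\theta_kd_k=0$, then $d_{k+1}=\nu$. Otherwise, let $\varphi=\arg d_k\in[0,\psi]$. The numerator has argument in $[\varphi,\psi]$, and the denominator has argument in $[0,\varphi]$. Hence $d_{k+1}\in\Gamma$, which proves the claim.

Now put
$$\gamma_k=\frac{\omega'd_k}{1-\omega'}=\frac{ad_k}{1-a\zeta}.$$
By the claim and (8), $\gamma_k$ is a nonnegative combination of $(1-a\zeta)^{-1}$ and $1-\zeta$. So $\operatorname{Re}\gamma_k\ge0$, and $\tau\mapsto|1+\tau\gamma_k|$ is nondecreasing on $[0,\infty)$.

From (7), we have $e_{k+1}=\omega e_k+t(\theta_k-a)d_k\xi_k$. Using $t=\omega\omega'/a$, we obtain
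$$e_k=(1-\omega')\xi_k(1+\gamma_k),\qquad e_{k+1}=\omega(1-\omega')\xi_k\Big(1+\frac{\theta_k}{a}\gamma_k\Big).$$
Both assertions follow. $\square$

For fixed $a>0$, define polynomials by
$$p_{-1}=p_0=1,\qquad p_{n+1}(t)=t\big((1+a)p_n(t)-ap_{n-1}(t)\big).$$
They describe a run with constant inertia $a$ that starts from rest.

**Lemma 4.** *If $a\in(0,1]$ and $\rho_a(t)<1$, then $|p_n(t)|<1$ for every $n\ge1$.*

**Proof.** The set $S=\{t:\rho_a(t)<1\}$ is open and bounded. At a boundary point $t$, Equation (3) has a root $\omega$ of modulus one. If $\omega=1$, then $t=1$ and $p_n(t)=1$. Otherwise, Lemma 3 with $\theta_k\equiv a$ and $\xi_0=\xi_1=1$ gives
$$|1-\omega'||p_n(t)|\le|e_{n+1}|=|e_1|=|1-\omega'|.$$
So $|p_n|\le1$ on $\partial S$. Since $p_n$ has degree $n\ge1$, the maximum modulus principle gives $|p_n|<1$ on $S$. $\square$

**Theorem 1.** *Let $a>0$, and put*
$$R_a(M)=\max\Big\{\rho_a(M),\ \sup_{n\ge1}\max_{t\in\sigma(M)}|p_n(t)|^{1/n}\Big\}.$$

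*(i) For every $q>R_a(M)$, there is $c>0$ such that all solutions of (6), for all sequences $\{\theta_k\}\subset[0,a]$, satisfy*
$$\|x_k\|\le cq^k(\|x_0\|+\|x_1\|),\quad\forall k\ge0.\tag{9}$$
*No such estimate holds for $0<q<R_a(M)$.*

*(ii) If $a\le1$, then $R_a(M)<1$ if and only if $\rho_a(M)<1$.*

**Proof.** (i) Choose $q'\in(R_a(M),q)$ and a compact neighborhood $K$ of $\sigma(M)$ on which $\rho_a<q'$. Cauchy's formula on the circle of radius $q'$ gives
$$\|B_a(t)^n\|\le c_0(q')^n,\quad\forall t\in K,\ n\ge0.\tag{10}$$
The first coordinate of $B_a(t)^n(1,1)$ is $p_n(t)$. Hence $|p_n|\le q^n$ on $K$ for all large $n$. For the finitely many remaining $n\ge1$, this inequality is strict on $\sigma(M)$. After shrinking $K$, it therefore holds on $K$ for all $n\ge0$.

Fix $t\in K$, and define a seminorm on $\mathbb C^2$ by
$$V(X)=\sup_{n\ge0}q^{-n}\big|[B_a(t)^nX]_1\big|,$$
where $[\,\cdot\,]_1$ denotes the first coordinate. For $X=(\xi,\xi')$, we have
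$$V(\xi,\xi)=|\xi|\le V(X)\le c_0\|X\|,\qquad V(B_a(t)X)\le qV(X).$$
Moreover, for $\theta\in[0,a]$,
$$B_\theta(t)X=B_a(t)\Big(\frac\theta aX+\Big(1-\frac\theta a\Big)(\xi,\xi)\Big).$$
The convexity of $V$ now gives $V(B_\theta(t)X)\le qV(X)$.

A solution of (6) has the form $x_k=U_k(M)x_1+W_k(M)x_0$, where the polynomials $U_k,W_k$ depend only on $\{\theta_j\}$. We have shown that $|U_k|,|W_k|\le c_0q^{k-1}$ on $K$ for $k\ge1$. The Riesz–Dunford formula, on a fixed contour in $K$ surrounding $\sigma(M)$, yields (9).

Conversely, suppose that (9) holds. Taking $\theta_k\equiv a$ gives $\rho_a(M)\le q$. Next, take $\theta_k=0$ for $k\equiv1\pmod n$ and $\theta_k=a$ otherwise. Then $x_{1+jn}=p_n(M)^jx_1$, so $\max_{\sigma(M)}|p_n|\le q^n$. Hence $R_a(M)\le q$.

(ii) Suppose that $\rho_a(M)<1$. The argument for (10) shows that $\limsup_n\max_{\sigma(M)}|p_n|^{1/n}<1$. By Lemma 4 and the compactness of $\sigma(M)$, each term of this sequence is also less than one. Thus $R_a(M)<1$. The converse is immediate. $\square$

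**Remark 2.** The seminorm $V$ adapts the construction of Rota and Strang [14]. For a scalar $t$, the matrix $B_0(t)$ has rank one, and part (i) is a form of the known rank-one description of the joint spectral radius [15]. The new assertion is part (ii). The invariant sector behind it is in the spirit of value-region arguments for continued fractions [16].

**Remark 3.** Part (ii) fails for values $a>1$ arbitrarily close to $1$. Define $\varphi\in(0,\pi/3)$ by $2\cos\varphi=1+1/a$. Then
$$p_n(1/a)=\frac{\cos((n+\frac12)\varphi)}{\cos(\varphi/2)}.$$
If $\pi/\varphi$ is not an integer, this has modulus greater than one for $n=\lfloor\pi/\varphi\rfloor$. So $R_a(t)>1$ for $t$ slightly smaller than $1/a$. Yet, by (5), every constant parameter in $[0,a]$ is stable for such $t$.

The critical inertia is therefore a threshold for arbitrary parameter sequences, in both directions.

**Corollary 1.** *Let $\|M\|<1$.*

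*(i) For $a\in[0,1)$, we have $\rho_a(M)<1$ if and only if $a<\alpha_c$.*

*(ii) If $\limsup_k\theta_k<\alpha_c$, then every solution of (6) converges linearly to $0$.*

*(iii) Let $\dim H<\infty$ and $\alpha_c<1$. There is a proper subspace $N$, depending only on $M$, such that every solution of (6) with $x_0=x_1\notin N$ and $\liminf_k\theta_k>\alpha_c$ is unbounded.*

**Proof.** Applying Theorem 1 to constant sequences shows that
$$\rho_a(M)<1\ \Longrightarrow\ \rho_\theta(M)<1,\qquad0\le\theta\le a\le1.\tag{11}$$
Together with continuity, this gives (i). Part (ii) follows by applying Theorem 1 to a tail of the sequence.

For (iii), choose an eigenvalue $t$ with $\rho_{\alpha_c}(t)\ge1$ and a nonzero complex linear functional $\ell$ with $\ell M=t\ell$. Put $N=H\cap\ker\ell$. Choose a nonexceptional $a$ with $\alpha_c<a<\min\{1,\liminf_k\theta_k\}$. By (11) for the scalar $t$, we have $\rho_a(t)>1$. Lemma 3, applied to $\xi_k=\ell(x_k)$, gives $|e_k|\to\infty$. $\square$

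### 3.2. Linear Convergence below the Critical Inertia

From now on, $M=T'(x^*)$. In the proofs we translate so that $x^*=0$. If a sequence generated by (2) converges strongly, then $X_k=(x_k,x_{k-1})$ satisfies
$$X_{k+1}=B_{\theta_k}(M)X_k+o(\|X_k\|).\tag{12}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\alpha<\alpha_c$. Let $\{x_k\}$ be generated by (2), with any admissible $\epsilon_k$ and $\theta_k$. Suppose that it converges strongly, which is automatic if $\dim H_1<\infty$ or $T$ is affine. Then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le R_\alpha(M)<1.$$
*If the maximal rule is used with $\epsilon_k>0$ and $\epsilon_{k+1}/\epsilon_k\to1$, then the safeguard is active only finitely often, and the bound improves to $\rho_\alpha(M)$.*

**Proof.** By Corollary 1 and Theorem 1, $R_\alpha(M)<1$. Fix $q>R_\alpha(M)$, and put
$$\|X\|_*=\sup\big\{q^{-n}\|B_{\tau_n}(M)\cdots B_{\tau_1}(M)X\|:n\ge0,\ \tau_i\in[0,\alpha]\big\}.$$
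By (9), this is an equivalent norm on $H_1\times H_1$. In this norm, every $B_\theta(M)$ with $\theta\in[0,\alpha]$ has norm at most $q$. Thus (12) gives $\|X_{k+1}\|_*\le(q+o(1))\|X_k\|_*$, which proves the first assertion.

If $\epsilon_{k+1}/\epsilon_k\to1$, then $\epsilon_k^{1/k}\to1$, so $\|x_k-x_{k-1}\|=o(\epsilon_k)$. Under the maximal rule, $\theta_k=\alpha$ for all large $k$. We may then repeat the argument with the single operator $B_\alpha(M)$ and any $q>\rho_\alpha(M)$. $\square$

### 3.3. Convergence at the Rate of the Tolerances

**Assumption 3.** The space $H_1$ is finite-dimensional, the maximal rule is used, and the summable tolerances satisfy $\epsilon_k>0$ and $\epsilon_{k+1}/\epsilon_k\to1$.

We will divide the iterates by the tolerances and pass to the limit. The next lemma describes the possible limits. Its proof uses the Christoffel–Darboux identity for three-term recurrences.

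**Lemma 5.** *Let $\dim H<\infty$ and $\|M\|<1$, and let $\alpha$ be nonexceptional. Let $\{x_n\}_{n\in\mathbb Z}$ be a bounded, not identically zero solution of (6), with $\theta_n\in[0,\alpha]$. Then $x_n\ne0$ and $x_n\ne x_{n-1}$ for every $n$. Moreover, $\theta_n<\alpha$ for infinitely many $n>0$.*

**Proof.** Choose a complex basis in which $M$ is lower triangular. The first coordinate $\xi_n$ of $x_n$ that is not identically zero solves (7) for some $t\in\sigma(M)$.

If $\rho_\alpha(t)<1$, then Theorem 1, applied from a starting index tending to $-\infty$, gives $\xi_n\equiv0$. Hence $\rho_\alpha(t)>1$. By (5) and $|t|<1$, we can write $t=s^2$ with $\operatorname{Im}s>0$.

Put $J_n=\operatorname{Im}(\bar s\,\xi_n\overline{\xi_{n-1}})$. Since $\bar st=|t|s$, Equation (7) gives
$$J_{n+1}=|t|\big((1+\theta_n)|\xi_n|^2\operatorname{Im}s+\theta_nJ_n\big).\tag{13}$$
The negative parts satisfy $J_{n+1}^-\le|t|J_n^-$. Since $\{J_n\}$ is bounded on $\mathbb Z$, it follows that $J_n\ge0$ for all $n$.

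If $\xi_m\ne0$, then (13) gives $J_{m+1}>0$, and hence $\xi_{m+1}\ne0$. Such indices $m$ occur arbitrarily far in the past, since otherwise (7) would give $\xi_n\equiv0$. So $J_n>0$ for every $n$. This excludes both $\xi_n=0$ and $\xi_n=\xi_{n-1}$.

Finally, suppose that $\theta_n=\alpha$ for all large $n$. The roots of (3) with $a=\alpha$ satisfy $|\omega|>1>|\omega'|$. By boundedness, $\xi_n$ is eventually a constant multiple of $(\omega')^n$, so $J_{n+1}=|\omega'|^2J_n$ for large $n$. However, (13) gives $J_{n+1}>\alpha|t|J_n=|\omega||\omega'|J_n$, a contradiction. $\square$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\alpha$ is nonexceptional. For every sequence generated by (2), exactly one of the following holds:*

*(a) the safeguard is active finitely often, and $\{x_k\}$ converges linearly to $x^*$;*

*(b) the safeguard is active infinitely often, and*
$$\|x_k-x^*\|\asymp\epsilon_k,\qquad\|x_k-x_{k-1}\|\asymp\epsilon_k.\tag{14}$$

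**Proof.** By Lemma 2, $x_k\to0$, so (12) holds. We distinguish two cases.

**Case 1.** Suppose that $\theta_k=\alpha$ for all large $k$. We use the standard argument for a hyperbolic fixed point. The operator $B=B_\alpha(M)$ has no eigenvalue of modulus one. So there are an invariant splitting $X=X^s+X^u$, norms on the two summands, and $q\in(0,1)$ such that
$$\|BX^s\|\le q\|X^s\|,\qquad\|BX^u\|\ge q^{-1}\|X^u\|.$$
Use the maximum of these two norms, and choose $\delta>0$ with $q+\delta<1<q^{-1}-\delta$. For large $k$, the remainder in (12) has norm at most $\delta\|X_k\|$.

If $\|X_k^u\|>\|X_k^s\|$ at such an index, then this inequality persists and $\|X_k^u\|$ grows geometrically. This contradicts $X_k\to0$. Hence $\|X_k\|=\|X_k^s\|$ and $\|X_{k+1}\|\le(q+\delta)\|X_k\|$ for all large $k$. This proves (a).

**Case 2.** Suppose that the safeguard is active infinitely often. Fix $q\in(\|M\|,1)$. For large $k$, we have
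$$\|x_{k+1}\|\le q(\|x_k\|+\epsilon_k).\tag{15}$$
Since $\epsilon_{k+1}/\epsilon_k\to1$, the sequence
$$b_k=\frac{\|x_k\|+\|x_{k-1}\|}{\epsilon_k}$$
is bounded. This gives the upper bounds in (14). Note that $b_k\le1$ implies $\theta_k=\alpha$, so $b_k>1$ infinitely often.

For any indices $k_j\to\infty$, a diagonal argument gives a subsequence along which
$$x_{k_j+n}/\epsilon_{k_j}\to\hat x_n,\qquad\theta_{k_j+n}\to\hat\theta_n,\qquad\forall n\in\mathbb Z.\tag{16}$$
The sequence $\{\hat x_n\}$ is bounded, because $\epsilon_{k_j+n}/\epsilon_{k_j}\to1$ for each $n$. By (12), it solves (6) with the parameters $\hat\theta_n$.

We claim that $\liminf_kb_k>0$. Otherwise, choose $l_j\to\infty$ with $b_{l_j}\to0$, and let $k_j$ be the last index before $l_j$ with $b_{k_j}>1$. Then $k_j\to\infty$, and the limit (16) is not identically zero. After passing to a subsequence, either $l_j-k_j$ equals a constant $n$, or it tends to infinity. In the first case, $\hat x_n=0$. In the second, $\hat\theta_n=\alpha$ for every $n\ge1$. Both contradict Lemma 5, and the claim follows.

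Consequently, no limit (16) is identically zero. By Lemma 5, every such limit satisfies $\hat x_0\ne0$ and $\hat x_0\ne\hat x_{-1}$. So neither $\|x_k\|/\epsilon_k$ nor $\|x_k-x_{k-1}\|/\epsilon_k$ has a subsequence tending to zero. This proves (14). $\square$

For $\alpha<\alpha_c$, Theorem 2 excludes (b). We now show that (b) does occur above the threshold. Let $E\subset H_1$ be the real spectral subspace of $M$ associated with the eigenvalues satisfying $\rho_\alpha(t)<1$. By Corollary 1, $E\ne H_1$ when $\alpha\ge\alpha_c$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\alpha_c\le\alpha<1$.*

*(i) Let $T$ be affine and $x_0=x_1$. Then $\{x_k\}$ converges linearly if and only if $x_1-x^*\in E$. If $\alpha$ is nonexceptional, every other starting point gives (14). Moreover, for almost every $x_1$,*
$$\liminf_{k\to\infty}\theta_k\le\alpha_c\le\limsup_{k\to\infty}\theta_k.\tag{17}$$

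*(ii) For general $T$, let $\alpha$ be nonexceptional and $h\notin E$. For all sufficiently small $\delta>0$, the run with $x_0=x_1=x^*+\delta h$ and tolerances $\delta\epsilon_k$ satisfies (14).*

**Proof.** (i) Here $\{x_k\}$ solves (6), and it tends to zero because $\|M\|<1$ and $\epsilon_k\to0$. If $x_1\in E$, then Theorem 1 for $M|_E$ gives linear convergence.

Let $x_1\notin E$. Project onto the complementary spectral subspace, and choose there a complex basis in which $M$ is lower triangular. Take the first coordinate at which the projection of $x_1$ is nonzero. The earlier coordinates vanish for all $k$. So this coordinate solves (7) with $\xi_0=\xi_1\ne0$, $|t|<1$ and $\rho_\alpha(t)\ge1$. Since $t\ne1$, the number $1$ is not a root of (3).

If $\theta_k=\alpha$ for all large $k$, then Lemma 3 with $a=\alpha$ shows that $|e_k|$ is positive and eventually nondecreasing. This contradicts $x_k\to0$. Hence the safeguard is active infinitely often, and $\|x_k-x_{k-1}\|>\epsilon_k$ at each such step. Since $\epsilon_k^{1/k}\to1$, the convergence is not linear. For nonexceptional $\alpha$, Theorem 3 gives (14).

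If $x_1\notin E\cup N$, then the sequence is bounded and not linearly convergent. Parts (ii) and (iii) of Corollary 1 give (17).

(ii) Suppose that the assertion fails. By Theorem 3, there are $\delta_j\to0$ for which the corresponding runs $\{x_k^j\}$ converge linearly. By Lemma 1,
$$\|x_k^j\|,\ \|w_k^j\|\le\delta_j\Big(\|h\|+\sum_i\epsilon_i\Big),\quad\forall k\ge1.$$
So the relative size of the remainder in (12) tends to zero as $j\to\infty$, uniformly in $k$. For large $j$, inequality (15), with $\delta_j\epsilon_k$ in place of $\epsilon_k$, therefore holds for all $k\ge1$. It follows that
$$b_k^j=\frac{\|x_k^j\|+\|x_{k-1}^j\|}{\delta_j\epsilon_k}$$
is bounded uniformly in $k$ and in all large $j$.

Under the maximal rule, the inertial term is the projection of $\alpha(x_k^j-x_{k-1}^j)$ onto the ball of radius $\delta_j\epsilon_k$ centered at $0$. By continuity and induction on $k$, the vector $x_k^j/\delta_j$ converges to the $k$th iterate of the run for the linear map $M$, with starting point $h$ and tolerances $\epsilon_k$. By the proof of (i), the safeguard of that run is active infinitely often. So there are arbitrarily large $k$ such that $b_k^j>1$ for all large $j$.

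On the other hand, $b_k^j\to0$ as $k\to\infty$ for each $j$. Thus the last index $k_j$ with $b_{k_j}^j>1$ exists for large $j$, and $k_j\to\infty$. As in (16), a subsequence of $x_{k_j+n}^j/(\delta_j\epsilon_{k_j})$ converges to a bounded, not identically zero solution of (6) on $\mathbb Z$. Its parameters equal $\alpha$ for all $n\ge1$. This contradicts Lemma 5. $\square$

## 4. Examples

For $f(x,y)=\langle F(x),y-x\rangle$ and $g(u,v)=\langle G(u),v-u\rangle$, suppose that $x^*\in\operatorname{int}C$ and $Ax^*\in\operatorname{int}Q$. If $F$ and $G$ have derivatives $F'$ and $G'$ at these points, then (1) gives
$$M=\big(I-\eta A^*(\mu G'-\mu^2G'^2)A\big)\big(I-\lambda F'+\lambda^2F'^2\big).\tag{18}$$

**Example 1.** Suppose, in addition, that the spaces are finite-dimensional, that Assumptions 1 and 2 hold, and that $F$ and $G$ are gradients of convex $C^2$ functions. Since $s-s^2\le1/4$ for real $s$, both factors in (18) are symmetric and positive definite. Their product has positive eigenvalues, so $\sigma(M)\subset(0,1)$ by Lemma 2. By (5), $\alpha_c=1$. Hence the IEM Algorithm converges linearly for every $\alpha<1$ and all admissible parameters.

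**Example 2.** Let $H_1=H_2=\mathbb R^2$, identified with $\mathbb C$. Let $A=I$, $C=[-5,5]^2$, $Q=[-20,20]^2$, and $F(x)=G(x)=ix$. These monotone bifunctions belong to the Nash–Cournot class of [5, Example 1]. The parameter choices made there become
$$\lambda=\mu=\eta=\alpha=\tfrac12,\qquad\epsilon_k=(k+1)^{-2}.$$

Take $x_0=x_1$ with $|x_1|=1$. Then $|w_k|<2$ for all $k$, and all points in (1) lie inside the boxes. Along the run, $T$ is therefore multiplication by
$$t=\Big(\frac78-\frac i4\Big)\Big(\frac34-\frac i2\Big)=\frac{17-20i}{32},\qquad|t|\approx0.8203.$$
The rule $\theta_k=c\bar\theta_k$ is the maximal rule for $c\alpha$ and $c\epsilon_k$. We compute
$$\Phi_{1/4}(t)\approx0.946,\qquad\Phi_{3/8}(t)\approx1.036,\qquad\Phi_{1/2}(t)\approx1.150.$$
Thus $1/4<\alpha_c<3/8$, and Theorems 2 and 4 give Table 1.

**Table 1.** Rates in Example 2 for the five rules compared in [5].

| $\theta_k$ | $0$ | $0.25\bar\theta_k$ | $0.5\bar\theta_k$ | $0.75\bar\theta_k$ | $\bar\theta_k$ |
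|---|---|---|---|---|---|
| Error | linear | linear | linear | $\asymp k^{-2}$ | $\asymp k^{-2}$ |

The loss is already visible with the stopping test $|x_{k+1}-x_k|<10^{-8}$ of [5]. Without inertia, $|x_{k+1}-x_k|=\frac{25}{32}|t|^{k-1}$, so the test is met at $k=93$. We show that the maximal rule cannot meet it before $k=4999$.

Put $r_k=x_{k-1}/x_k$. Then
$$r_1=1,\qquad r_{k+1}=\frac1{t(1+\theta_k(1-r_k))},$$
where $|1/t|<1.22$ and $49^\circ<\arg(1/t)<50^\circ$. Suppose that $\operatorname{Re}r_k\le1$ and $0\le\operatorname{Im}r_k\le1.22$. Then $1+\theta_k(1-r_k)$ has real part at least $1$ and imaginary part in $[-0.61,0]$. Hence $|r_{k+1}|\le1/|t|$ and $49^\circ\le\arg r_{k+1}\le82^\circ$, so $r_{k+1}$ satisfies the same hypotheses. By induction,
$$\tfrac34|x_k|\le|x_k-x_{k-1}|\le1.6|x_k|,\quad\forall k\ge2.$$

The roots of (3) with $a=1/2$ satisfy $|\omega|>1$ and $|\omega'|<|t|/2$. Thus $e_k=x_k-\omega'x_{k-1}$ satisfies $\frac12|x_k|\le|e_k|\le\frac32|x_k|$. If the safeguard is inactive at step $k$, then $|e_{k+1}|=|\omega||e_k|\ge|e_k|$. If it is active, then $|x_k-x_{k-1}|>2\epsilon_k$, so
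$$|x_{k+1}|\ge|t||x_k|>1.25|t|\epsilon_k>\epsilon_k,$$
and $|e_{k+1}|>\epsilon_k/2$. By induction, $|e_k|\ge\epsilon_k/2$ for all $k\ge1$. Consequently,
$$|x_{k+1}-x_k|\ge\frac{\epsilon_{k+1}}4=\frac1{4(k+2)^2},$$
which is at least $10^{-8}$ for $k\le4998$.

## 5. Conclusions

For regular split equilibrium problems and constant step sizes, the spectrum of $T'(x^*)$ determines a critical inertia. Below it, every strongly convergent run of the IEM Algorithm is linearly convergent, with a rate bound that does not depend on the tolerances.

Above it, in finite dimensions and for nonexceptional $\alpha$, the maximal rule with $\epsilon_{k+1}/\epsilon_k\to1$ can have error of exact order $\epsilon_k$. For affine $T$, this happens from almost every point $x_0=x_1$, and by (17) the only possible limit of the inertial parameters is the critical value itself. In finite dimensions, geometrically decreasing tolerances avoid this sublinear behavior, as (15) shows.

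Our results do not cover variable step sizes or solutions at which $T$ is not differentiable, as can happen on the boundary of $C$ or $Q$. We do not know whether, in those cases, the safeguard can destroy linear convergence that constant inertia would preserve.
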